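# A sharp threshold for when a reference panel can outperform individual-level data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reference panel-based estimators predict complex traits from marginal association statistics and an external estimate of the covariance matrix. Exact comparisons for isotropic features have found them inferior to estimators fitted on individual-level data. We determine how far this ordering extends in the Gaussian linear model with heritability $h^2$, $n_x$ training samples, and a panel of proportional size $n_w$. Suppose that $n_w\le(1-h^2)n_x$. Then, for every covariance matrix, signal, and norm penalty, no reference panel-based estimate whose scale stays away from zero and infinity has asymptotically larger out-of-sample $R^2$ than the optimally tuned individual-level estimator. The constant $1-h^2$ is sharp: above it, we construct correlation matrices on which the reference panel lasso beats the entire lasso path. With $n_w=n_x$ and $h^2$ near one, its $R^2$ can approach $1$ while that of the lasso is at most about $4/5$. More generally, we determine within a factor of four the smallest panel that can lift accuracy from one positive level to another. For ridge regression the threshold is $n_x$ instead. For the mean squared error of the lasso there is no positive threshold, even with isotropic features.

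## 1 Introduction

Polygenic scores are usually trained without access to the people in the training study. A genome-wide association study with genotypes $X\in\mathbb R^{n_x\times p}$ and phenotypes $y$ releases only $X^Ty$. The linkage disequilibrium (LD) matrix $\Sigma$ is then estimated from an independent reference panel $W\in\mathbb R^{n_w\times p}$. Methods such as lassosum (Mak et al., 2017) start from a penalized least squares criterion and put $W^TW/n_w$ in place of $X^TX/n_x$.

Several papers measure the cost of this substitution. Li, Cai and Li (2022) showed that it worsens the minimax rate of sparse regression. Zhao, Zheng and Zhu (2022) derived the exact accuracy of reference panel-based ridge estimators. Su, Sun, Yang and Zhao (2024) derived exact risks for both $L_1$ and $L_2$ penalties. For $\Sigma=I_p$ and $n_w=n_x$, their Propositions 2 and 6 conclude that the optimally tuned reference panel-based estimator is worse in both mean squared error (MSE) and out-of-sample $R^2$. Their $L_1$ comparison assumes Bernoulli–Gaussian effects, an approximation to the Gaussian tail, and further technical conditions. In the other direction, a large unlabeled sample can improve risk bounds for the lasso (Bellec et al., 2018). These results leave two questions open.

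> *For which panel sizes is the individual-level estimator guaranteed to be at least as accurate, whatever the LD pattern and genetic architecture? Is the answer the same for $L_1$ and $L_2$ penalties?*

We make three contributions, all for Gaussian data. First, we prove a lower bound on the panel size needed to beat the individual-level estimator in $R^2$. It holds for every norm penalty, with no restriction on $p$ or on the conditioning of $\Sigma$. It allows data-dependent tuning, provided the reference panel-based estimate neither vanishes nor diverges. Second, we construct lasso examples that match the bound within a factor of four, and exactly at the threshold $(1-h^2)n_x$. An external panel that is *smaller* than the training sample can therefore be more useful to the lasso than the training genotypes. Last, we show that the threshold changes with the penalty and the risk measure. Table 1 summarizes the results.

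**Table 1.** The largest $n_w/n_x$ up to which the optimally tuned individual-level estimator is always asymptotically at least as good, under the conditions of the stated results.

| Estimator and measure | Su et al. (2024) | Threshold |
|---|---|---|
| $L_1$, $R^2$ | $\Sigma=I_p$, $n_w=n_x$, extra conditions | $1-h^2$ (Theorems 2 and 3) |
| $L_2$, $R^2$ | $\Sigma=I_p$, $n_w=n_x$ | $1$ (Proposition 2) |
| $L_1$, MSE | $\Sigma=I_p$, $n_w=n_x$, extra conditions | $0$ (Theorem 1) |

The fixed point equations behind our analysis are those of Bayati and Montanari (2012), Celentano, Montanari and Wei (2023), and Su et al. (2024). We derive the uniform versions that we need by Gaussian comparison, using distance functions as in Oymak, Thrampoulidis and Hassibi (2013). The main new steps are an inequality between the two systems of equations and the examples showing its sharpness.

**Paper overview.** Section 2 gives the model and estimators. Sections 3 and 4 treat $L_1$ estimators with isotropic and general covariance. Section 5 treats $L_2$ estimators, and Section 6 discusses limitations. All proofs are in the Appendix.

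**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_\Sigma^2=v^T\Sigma v$, and $x_+=\max(x,0)$. The soft-threshold function is $\operatorname{soft}(x,\tau)=\operatorname{sign}(x)(|x|-\tau)_+$. "With high probability" (w.h.p.) means with probability tending to one.

## 2 Reference panel-based estimators

### 2.1 The model

**Condition 1.** The rows of $X$ and $W$ are independent $N(0,\Sigma)$ vectors, with $\Sigma$ positive definite. The phenotype is $y=X\beta_0+\epsilon$, where $\epsilon\sim N(0,\sigma^2I)$ is independent of $(X,W)$. For a fixed $h\in(0,1)$, we have $\|\beta_0\|_\Sigma^2=h^2$ and $\sigma^2=1-h^2$.

**Condition 2.** We have $n_x\to\infty$ and $n_w/n_x\to r\in(0,\infty)$.

The dimension, $\Sigma$ and $\beta_0$ may depend on $n_x$ in any way. We call a sequence of instances *proportional* if, in addition, $p/n_x$ has a finite positive limit and the eigenvalues of $\Sigma$ stay bounded away from zero and infinity. This is the regime of Su et al. (2024), and all our examples belong to it. When the effects are random, we condition on them and require $\|\beta_0\|_\Sigma^2\to h^2$.

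### 2.2 Estimators and risk measures

Let $N$ be a norm on $\mathbb R^p$ and let $s=X^Ty/n_x$. For $\lambda>0$, define

$$
\hat\beta_{\rm L}(\lambda)\in\arg\min_\beta\ \frac{\|X\beta\|^2}{2n_x}-s^T\beta+\lambda N(\beta),\qquad
\hat\beta_{\rm LW}(\lambda)\in\arg\min_\beta\ \frac{\|W\beta\|^2}{2n_w}-s^T\beta+\lambda N(\beta).
$$

The lasso corresponds to $N(\beta)=\|\beta\|_1/\sqrt p$. The second problem need not have a minimizer. We measure performance by

$$
R(\beta)=\|\beta-\beta_0\|_\Sigma^2,\qquad A(\beta)=\frac{\beta^T\Sigma\beta_0}{\|\beta\|_\Sigma},\qquad A(0)=0 .
$$

Here $R$ is the MSE, and $A^2\le h^2$ is the out-of-sample $R^2$ in a large independent test set.

**Definition 1.** For $\delta\in(0,1)$, a minimizer $\hat\beta_{\rm LW}(\lambda)$ is *$\delta$-regular* if

$$\delta\le\|W\hat\beta_{\rm LW}(\lambda)\|/\sqrt{n_w}\le1/\delta\quad\text{and}\quad\|\hat\beta_{\rm LW}(\lambda)\|_\Sigma\le1/\delta .$$

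Let $A^*_{\rm LW}(\delta)$ be the supremum of $|A|$ over all $\delta$-regular minimizers at all $\lambda>0$, or zero if there are none. Let $A^*_{\rm L}$ be the supremum of $|A|$ over all minimizers $\hat\beta_{\rm L}(\lambda)$ at all $\lambda>0$.

The constant $\delta$ is fixed but may be arbitrarily small.

## 3 $L_1$ regularized estimators with isotropic features

We first show that no panel size guarantees an ordering in MSE.

**Theorem 1.** *Consider the lasso with $\Sigma=I_p$, and fix any $r>0$.*

*(a) For every $h\in(0,1)$ and $\varepsilon>0$, there are a proportional sequence with i.i.d. symmetric three-point effects and a fixed $\lambda$ such that, w.h.p.,*

$$R(\hat\beta_{\rm LW}(\lambda))\le\varepsilon\quad\text{and}\quad\inf_{\lambda'>0}R(\hat\beta_{\rm L}(\lambda'))\ge h^2-\varepsilon .$$

*(b) For every sufficiently small $h$, there are a proportional sequence with i.i.d. Bernoulli–Gaussian effects, a fixed $\lambda$, and $c>0$ such that, w.h.p.,*

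$$R(\hat\beta_{\rm LW}(\lambda))\le\inf_{\lambda'>0}R(\hat\beta_{\rm L}(\lambda'))-c .$$

In part (a), the reference panel lasso is nearly exact, while the best lasso barely improves on the zero vector. Part (b) with $r=1$ shows that the MSE conclusion of Proposition 2 of Su et al. (2024) fails for their own prior once the remaining parts of their Condition 8 are dropped.

The reason is that a finite panel inflates the estimate. This can undo the shrinkage of the lasso, much as relaxation does (Meinshausen, 2007). Inflation does not affect $R^2$, to which we now turn.

## 4 $L_1$ regularized estimators with general $\Sigma$

### 4.1 A lower bound on the panel size

For $0\le a<a'\le h$, put

$$
q=\cos\Big(\arccos\frac ah-\arccos\frac{a'}h\Big),\qquad r_-(a,a')=\frac{1-a^2}{q^2},
$$

with $r_-=\infty$ when $q=0$.

**Theorem 2.** *Assume Conditions 1 and 2, with any sequence of norms $N$. If $r<r_-(a,a')$, then for every $\delta\in(0,1)$,*

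$$\mathbb P\big(A^*_{\rm L}\le a\ \text{ and }\ A^*_{\rm LW}(\delta)\ge a'\big)\to0 .$$

In particular, to improve on an individual-level $R^2$ of $a^2$, a panel needs at least $(1-a^2)n_x$ samples to first order.

### 4.2 Examples and the sharp threshold

For $0<a<a'\le h$, put

$$
r_+(a,a')=\frac{\Big(\sqrt{1-a^2}+\sqrt{1-a^2-q^2+qaa'}\Big)^2}{q^2}.
$$

Since $q\ge aa'$, we have $r_-\le r_+\le4r_-$. Both quantities tend to $1-a^2$ as $a'\downarrow a$.

**Theorem 3.** *Consider the lasso. Let $0<a<a'\le h$, $r>r_+(a,a')$ and $\varepsilon>0$. There is a proportional sequence, with $\Sigma$ a block-diagonal correlation matrix of fixed block size, such that for some $\delta>0$, w.h.p.,*

$$A^*_{\rm L}\le a+\varepsilon\quad\text{and}\quad A^*_{\rm LW}(\delta)\ge a'-\varepsilon .$$

*The second bound is attained at a fixed $\lambda$.*

**Corollary 1.** *If $r\le1-h^2$, then $A^*_{\rm LW}(\delta)\le A^*_{\rm L}+o_P(1)$ under Conditions 1 and 2, for every norm penalty and every $\delta$. For every $r>1-h^2$, this fails for the lasso on some proportional sequence.*

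The reversal can be large. One checks that $r_+(a,h)<1$ exactly when $a^2>4h^2/(4+h^4)$. Hence, at $n_w=n_x$, the reference panel lasso can have $R^2$ arbitrarily close to $h^2$, while the entire lasso path is limited to about $4h^2/(4+h^4)$.

The construction uses two types of tight LD blocks, with one causal variant per block. Blocks of the first type carry genetic variance $a^2$. The lasso selects so many near-duplicate variants in them that it interpolates the data before reaching the second type. The reference panel lasso passes the corresponding point with only about $(1-a^2)n_x$ selected variants. A larger panel lets it continue.

### 4.3 The origin of the constant

The following finite-sample identity explains the factor $1-a^2$. It is a form of the equivalence between least squares and discriminant directions, whose penalized version appears in Mai and Zou (2013).

**Proposition 1.** *Assume Condition 1 for the training data, with $n_x\ge2$. Replace $W$ by an independent panel of $n_x-1$ rows drawn from $N(0,\Sigma-\Sigma\beta_0\beta_0^T\Sigma)$, the law of a genotype given a zero phenotype. For every norm $N$, the set of directions of the nonzero minimizers $\hat\beta_{\rm LW}(\lambda)$, $\lambda>0$, then has the same law as the corresponding set for $\hat\beta_{\rm L}$.*

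For $R^2$, individual-level data are therefore equivalent to a panel matched on the phenotype. A unit-variance score with accuracy $a$ has variance $1-a^2$ in such a panel. The sampling noise that it picks up is that of an ordinary panel of size $(1-a^2)n_x$ after the score is rescaled by $1/(1-a^2)$. This is only an interpretation, and the proof of Theorem 2 does not use it.

## 5 $L_2$ regularized estimators

Now replace $\lambda N(\beta)$ by $\lambda\|\beta\|^2/2$. For $\zeta>0$, let $T=\Sigma(\Sigma+\zeta I)^{-1}$. Consider proportional sequences for which the limits

$$\mu_j=\lim\beta_0^T\Sigma T^j\beta_0,\qquad\omega_j=\lim\operatorname{tr}(T^j)/n_x,\qquad j=1,2,$$

exist. The known limiting $R^2$ of both estimators is $\mu_1^2/(\mu_2+v\omega_2)$, where

$$
\begin{aligned}
&\text{individual-level:}&&\lambda=\zeta(1-\omega_1)>0,&&v=\frac{1-2\mu_1+\mu_2}{1-\omega_2};\\
&\text{reference panel:}&&\lambda=\zeta(1-\omega_1/r)>0,&&v=\frac{1+\mu_2/r}{1-\omega_2/r}.
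\end{aligned}\tag{1}
$$

For the first line, see Hastie et al. (2022) and Han and Xu (2023). The second is Theorem 7 of Su et al. (2024) in our notation.

**Proposition 2.** *For the limits given by (1), the optimally tuned reference panel ridge estimator never has larger $R^2$ than optimally tuned ridge when $r\le1$. For every $r>1$, there are proportional sequences on which it has strictly larger $R^2$.*

Thus, for $1-h^2<r\le1$, a reference panel can improve the lasso but cannot improve ridge regression.

## 6 Discussion

The guarantee that individual-level data give at least as high an $R^2$ holds for all norm penalties up to $n_w=(1-h^2)n_x$, and no further. Our examples are worst cases with very large constants, and we do not claim that they are typical of human genetic data. Theorem 2 excludes estimates that vanish or diverge. We have not closed the factor of four between $r_-$ and $r_+$ away from the threshold. We also do not know whether the $R^2$ ordering of the two lassos can reverse when $\Sigma=I_p$ and $1-h^2<r\le1$.

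# Appendix

## S.1 Preliminaries

Write $n=n_x$ and $r_n=n_w/n$. We work in the coordinates $b=\Sigma^{1/2}\beta$, so that $X$ and $W$ have standard Gaussian entries. The signal becomes $e=\Sigma^{1/2}\beta_0$, with $\|e\|=h$. The penalty is still a norm, which we denote by $N$. Let $K$ be its dual unit ball.

### S.1.1 Gaussian comparison

We use the following theorem (Gordon, 1985; Thrampoulidis et al., 2015). Let the matrix $G$ and the vectors $g,g'$ have independent standard Gaussian entries. For compact sets $U,V$ and a continuous $f$, put

$$
\Phi=\min_{u\in U}\max_{v\in V}\{v^TGu+f(u,v)\},\qquad
\Phi'=\min_{u\in U}\max_{v\in V}\{\|u\|g^Tv+\|v\|g'^Tu+f(u,v)\}.
$$

Then $\mathbb P(\Phi<c)\le2\mathbb P(\Phi'\le c)$ for every $c$. If $U,V$ are convex and $f$ is convex–concave, then also $\mathbb P(\Phi>c)\le2\mathbb P(\Phi'\ge c)$. We call $\Phi'$ the auxiliary problem.

### S.1.2 States

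Let $Z\sim N(0,I_p/n)$. For $\alpha\ge0$, let $\eta_\alpha(v)$ be $v$ minus its projection onto $\alpha K$. This map is odd and firmly nonexpansive. It satisfies

$$
\tfrac12\|\eta_\alpha(v)\|^2=\max_b\{\langle v,b\rangle-\tfrac12\|b\|^2-\alpha N(b)\},\qquad
\langle v-\eta_\alpha(v),b\rangle\le\alpha N(b),\tag{S.1}
$$

where the maximum and the equality are both attained at $b=\eta_\alpha(v)$.

The function $F(t,\xi,\alpha)=\mathbb E\|\eta_\alpha(tZ+\xi e)\|^2$ is convex, even in $t$ and in $\xi$, and nonincreasing in $\alpha$. For $\xi\ge0$ and $\eta=\eta_\alpha(Z+\xi e)$, define

$$
D^2=\mathbb E\|\eta\|^2,\quad M=\mathbb E\langle e,\eta\rangle,\quad\omega=\mathbb E\langle Z,\eta\rangle,\quad\rho=M/D,\quad\Gamma=\xi^2-2\xi M+D^2 .
$$

At $t=1$ we have $\partial_\xi F=2M$ and $\partial_tF=2\omega$. Hence $\omega\ge0$ and $0\le\rho\le h$. Gaussian concentration gives, uniformly over instances,

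$$\|\eta\|=D+O_P(n^{-1/2}),\qquad\langle e,\eta\rangle=M+O_P(n^{-1/2}).\tag{S.2}$$

We have $M=0$ at $\xi=0$, and $0\le\partial_\xi M\le h^2$ almost everywhere. Also $D^2\le\omega+\xi M$, by the equality case of (S.1). Therefore

$$
\partial_\xi\Gamma\ge2\sigma^2\xi,\qquad\Gamma=\sigma^2\xi^2+\mathbb E\|\xi e-\eta\|^2\le\xi^2+\omega.\tag{S.3}
$$

A pair $(\xi,\alpha)$ with $\xi>0$ is

- an *L-state* if $\Gamma=1$;
- a *W-state at ratio $r$* if $\xi^2+D^2/r=1$ and $\omega\le r$.

By (S.3), each $\alpha$ with $F(1,0,\alpha)<1$ has exactly one L-state, and it depends continuously on $\alpha$.

## S.2 Asymptotic behavior of the two estimators

### S.2.1 The individual-level estimator

Put $J_\alpha(b)=\|y-Xb\|/\sqrt n+\alpha N(b)$.

**Lemma S.1.** *Let $(\xi,\alpha)$ be deterministic, with $\Gamma\to1$, $\limsup\omega\le1$ and $\liminf\xi>0$. Put $\chi=\xi-M$. Then $\min J_\alpha\le\chi+o_P(1)$. For each $\varepsilon>0$ there is $c>0$ such that, w.h.p., every $b$ with $J_\alpha(b)\le\chi+c$ satisfies*

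$$\big|\xi\|b\|-D\big|+\big|\xi\langle e,b\rangle-M\big|<\varepsilon.\tag{S.4}$$

*Proof.* By (S.3), $\xi$ and $D$ are bounded. Let $\bar e=(e,\sigma)\in\mathbb R^{p+1}$, and give vectors in $\mathbb R^p$ a last coordinate of zero. Then $y-Xb=[X,\epsilon/\sigma](\bar e-b)$. Fix a large ball $\mathcal B$. Uniformly on $\mathcal B$, the auxiliary objective for $J_\alpha$ is

$$\ell(b)_++\alpha N(b)+o_P(1),\qquad\ell(b)=\|\bar e-b\|-\langle Z,b\rangle .$$

*Lower bound.* Let $z=\xi\bar e-\eta$. By (S.2), $\|z\|=1+o_P(1)$ and $\langle z,\bar e\rangle=\chi+o_P(1)$. By (S.1), uniformly on $\mathcal B$,

$$
\ell(b)+\alpha N(b)\ge\|\bar e-b\|+\langle z,b\rangle
=\chi+\frac{\|\bar e-b\|}2\Big\|\frac{\bar e-b}{\|\bar e-b\|}-\frac z{\|z\|}\Big\|^2+o_P(1).
$$

Both $\bar e-b$ and $z/\xi$ are bounded and have last coordinate $\sigma$. Their distance is thus at most a constant times the distance between their directions. So the right side is at least $\chi+c_0\|b-\eta/\xi\|^2-o_P(1)$ for some $c_0>0$.

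*Upper bound.* Let $\iota=n^{-1/4}$ and $\eta^-=\eta_\alpha((1-\iota)Z+\xi e)$. The function $f(t)=\frac12\|\eta_\alpha(tZ+\xi e)\|^2$ is convex, and $f'(1-\iota)=\langle Z,\eta^-\rangle$. Both $f(1)$ and $f(1-\iota)$ are within $O_P(n^{-1/2})$ of their means. Hence

$$
o_P(1)=f'(0)\le\langle Z,\eta^-\rangle\le\frac{f(1)-f(1-\iota)}\iota\le\omega+o_P(1).
$$

Firm nonexpansiveness gives $\mathbb E\|\eta-\eta^-\|^2\le\iota\,\mathbb E\langle Z,\eta-\eta^-\rangle\le\iota\omega$. For $b^-=\eta^-/\xi$, it follows that $\ell(b^-)\ge(1-\omega)/\xi-o_P(1)\ge-o_P(1)$. The equality case of (S.1) gives

$$
\ell(b^-)+\alpha N(b^-)=\|\bar e-b^-\|+\langle\xi e-\eta^-,b^-\rangle-\iota\langle Z,b^-\rangle=\chi+o_P(1).
$$

Gaussian comparison now shows that $\min_{\mathcal B}J_\alpha\le\chi+o_P(1)$. It also shows that, w.h.p., $J_\alpha>\chi+c$ on the part of $\mathcal B$ where (S.4) fails. That part contains the boundary of $\mathcal B$, so convexity extends the conclusion to all $b$. ∎

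### S.2.2 The reference panel-based estimator

Write $X=ye^T+G(I-ee^T)^{1/2}$, with $G$ standard Gaussian and independent of $y$. Taking $Z=G^Ty/(\sqrt n\|y\|)$ gives

$$\big\|s\sqrt n/\|y\|-Z-e\big\|=o_P(1).\tag{S.5}$$

If $p/n$ is bounded, then also $\|s-Z-e\|=o_P(1)$. Define

$$\psi_{\theta,\lambda}(u)=\theta\|Wu\|/\sqrt{n_w}-\langle s,u\rangle+\lambda N(u).$$

For a reference panel-based minimizer $\hat b$ at $\lambda$, put $\hat\theta=\|W\hat b\|/\sqrt{n_w}$. The optimality conditions and the Cauchy–Schwarz inequality give

$$\psi_{\hat\theta,\lambda}\ge0\ \text{ everywhere},\qquad\psi_{\hat\theta,\lambda}(\hat b)=0.\tag{S.6}$$

For $\theta\ge0$, let $t=(1+\theta^2/r_n)^{1/2}$ and associate with $(\theta,\lambda)$ the pair $(\xi,\alpha)=(1/t,\lambda/t)$. Evaluating $D,\rho,\omega$ at this pair, put

$$H_\lambda(\theta)=tD,\qquad G_\lambda(\theta)=\theta-H_\lambda(\theta).$$

Let $Z'$ be an independent copy of $Z$. Then $H_\lambda(\theta)$ is the $L^2$ norm of $\tilde\eta_\theta=\eta_\lambda(Z+\theta Z'/\sqrt{r_n}+e)$. So $H_\lambda$ is convex and nondecreasing on $[0,\infty)$, and differentiation gives

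$$G_\lambda'(\theta)=1-\frac{\theta\,\omega}{r_nH_\lambda(\theta)}.\tag{S.7}$$

**Lemma S.2.** *Suppose that $(s,Z)$ is independent of $W$ and $\|s-Z-e\|=o_P(1)$. For deterministic $\lambda\ge0$ and bounded deterministic $\theta\ge0$:*

*(a) $\psi_{\theta,\lambda}(u)\ge G_\lambda(\theta)+\frac12H_\lambda(\theta)(\langle e,u\rangle-\rho)^2-o_P(1)$, uniformly over $\|u\|=1$;*

*(b) $\min_{\|u\|\le1}\psi_{\theta,\lambda}(u)\le\max_{0\le\vartheta\le\theta}G_\lambda(\vartheta)+o_P(1)$.*

*Proof.* Replace $s$ by $Z+e$, condition on $Z$, and apply Gaussian comparison to $W$. Up to $o_P(1)$, the auxiliary objective is

$$\max_{0\le\vartheta\le\theta}\ \vartheta\|u\|-\langle Z+\vartheta Z'/\sqrt{r_n}+e,u\rangle+\lambda N(u).$$

For (a), take $\vartheta=\theta$. By (S.1), on the unit sphere the objective is at least

$$\theta-\langle\tilde\eta_\theta,u\rangle\ge\theta-\|\tilde\eta_\theta\|+\tfrac12\|\tilde\eta_\theta\|\big(\langle e,u\rangle-A(\tilde\eta_\theta)\big)^2 .$$

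By (S.2), $\|\tilde\eta_\theta\|-H_\lambda(\theta)$ and $\|\tilde\eta_\theta\|(A(\tilde\eta_\theta)-\rho)$ are $o_P(1)$. Part (a) follows on including the quadratic term in the function $f$ of the comparison theorem.

For (b), exchange the minimum and maximum by the minimax theorem, and take $u$ in the direction of $\tilde\eta_\vartheta$. The auxiliary value is at most $\max_{\vartheta\le\theta}(\vartheta-\|\tilde\eta_\vartheta\|)+o_P(1)$.

Fix an equally spaced grid $(\vartheta_k)$ starting at zero. On $[\vartheta_k,\vartheta_{k+1}]$ we have $\|\tilde\eta_\vartheta\|\ge H_\lambda(\vartheta_k)-o_P(1)$. For $k\ge1$, this follows by extending the chord of the convex function $\vartheta\mapsto\|\tilde\eta_\vartheta\|$ from $[\vartheta_{k-1},\vartheta_k]$, since $H_\lambda$ is nondecreasing. For $k=0$, use a supporting line at zero, whose slope is $o_P(1)$ because $Z'$ is independent of $\tilde\eta_0$. Letting the mesh tend to zero proves (b). ∎

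### S.2.3 Proportional sequences

**Proposition S.1.** *Consider a proportional sequence with $\lim p/n>1$, and let $N$ be a fixed multiple of $\|\beta\|_1/\sqrt n$. Suppose that $F$ converges pointwise on $\{t,\alpha>0\}$ to a positive differentiable function that vanishes as $\alpha\to\infty$. Define states using this limit.*

*(a) Let $(\xi,\alpha)$ be a W-state at ratio $r$ with $\omega<r$, and let $\lambda\to\alpha/\xi$. A reference panel-based minimizer $\hat b$ exists w.h.p., and in probability*

$$\hat\theta\to D/\xi,\qquad\|\hat b\|\to\frac{D}{\xi(1-\omega/r)},\qquad A(\hat b)\to\rho .$$

*(b) Suppose that some $\alpha'>0$ has an L-state with $\omega>1$. Fix $\varepsilon>0$. W.h.p., every lasso solution at every $\lambda>0$ either has at most $\varepsilon n$ nonzero coefficients, or has $(A,R)$ within $\varepsilon$ of $(\rho,\xi^{-2}-\sigma^2)$ for an L-state with $\alpha>\alpha'$.*

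*Proof.* By convexity, $F$ and its gradient converge locally uniformly.

(a) The concave limit $G$ of $G_\lambda$ vanishes at $\theta_*=D/\xi$, and $G'(\theta_*)=1-\omega/r>0$. For small $\iota>0$, Lemma S.2(a) makes $\psi_{\theta_*+\iota,\lambda}$ positive on the unit sphere w.h.p. The objective is at least $\psi_{\theta,\lambda}-\theta^2/2$ for every $\theta$, so it is coercive and $\hat b$ exists. Lemma S.2(b) makes $\psi_{\theta_*-\iota,\lambda}$ negative somewhere. By (S.6), $\hat\theta\to\theta_*$.

For $\hat u=\hat b/\|\hat b\|$, we have $\psi_{\theta,\lambda}(\hat u)=(\theta-\hat\theta)\hat\theta/\|\hat b\|$. Apply Lemma S.2(a) at $\theta_*\pm\iota$ and let $\iota\to0$ to obtain $\hat\theta/\|\hat b\|\to G'(\theta_*)$. Applying it at $\theta_*$ gives $A(\hat b)\to\rho$.

(b) A lasso solution $\hat\beta$ at $\lambda$ minimizes $J_\alpha$ for $\alpha=\lambda\sqrt n/\|y-X\hat\beta\|$. W.h.p., the $n$ singular values of the original design divided by $\sqrt n$ lie in a fixed compact subset of $(0,\infty)$. The entries of $X^T(y-X\hat\beta)/n$ are bounded by a fixed multiple of $\lambda/\sqrt n$, with equality on the support. Hence $\alpha\ge c_1$ and $\|\hat\beta\|_0\le Cn/\alpha^2$ for constants $c_1,C>0$. This settles all $\alpha$ above some constant $\alpha''$.

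L-states exist for all $\alpha\ge\alpha'$, and $\omega\le D\sqrt{\lim p/n}\to0$ as $\alpha\to\infty$. Let $\alpha_s>\alpha'$ be the largest value with $\omega=1$. Lemma S.1 applies at each point of $[\alpha_s,\alpha'']$. The ratio $J_{\tilde\alpha}/J_\alpha$ is uniformly close to one when $\tilde\alpha$ is close to $\alpha$. A finite cover therefore gives the conclusion on the whole interval.

It remains to treat $c_1\le\alpha<\alpha_s$. At the L-state of $\alpha_s$, the Gaussian Poincaré inequality gives

$$\operatorname{Var}\langle Z,\eta\rangle\le\mathbb E(\|\eta\|+\|Z\|)^2/n\to0 .$$

So $\ell(\eta/\xi)=o_P(1)$ and $\alpha_sN(\eta/\xi)=\chi+o_P(1)$. Gaussian comparison yields $\min J_{c_1}\le c_1\chi/\alpha_s+o_P(1)$. A minimizer $\hat b$ of $J_\alpha$ thus satisfies

$$\frac{J_{\alpha_s}(\hat b)}{\alpha_s}\le\frac{\min J_\alpha}\alpha\le\frac{\min J_{c_1}}{c_1}\le\frac\chi{\alpha_s}+o_P(1),$$

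and Lemma S.1 at $\alpha_s$ applies to it. ∎

## S.3 Proofs for Section 3

### S.3.1 Proof of Theorem 1

Let $B$ be symmetric with $\mathbb EB^2=h^2$. Fix $\tau>0$ with $\mathbb P(|B|>\tau)>0$, and fix $c>1$. Put

$$w=\tau\big(1+\mathbb E\operatorname{soft}(B,\tau)^2/r\big)^{-1/2}.$$

For small $\kappa>0$ and $g\sim N(0,1)$, define $\gamma$ by $\gamma\,\mathbb P(|g|>w/\sqrt\kappa)=r(1-1/c)$. Take $p=\lfloor(\gamma+\kappa)n\rfloor$ and $N(\beta)=\|\beta\|_1/\sqrt{\kappa n}$. Each effect is independently distributed as $B/\sqrt{\kappa n}$ with probability $\kappa/(\gamma+\kappa)$, and is zero otherwise.

Condition on the effects. Normalizing the variance of $y$ rescales the problem by a factor tending to one, and the preceding proofs are unchanged when the heritability only converges to $h^2$. The law of large numbers gives the limit

$$F=\mathbb E\big(|t\sqrt\kappa g+\xi B|-\alpha\big)_+^2+\gamma\,\mathbb E\big(t|g|-\alpha/\sqrt\kappa\big)_+^2 .$$

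By Stein's lemma, $\omega=\omega^0(\alpha)+O(\kappa)$, where $\omega^0(\alpha)=\gamma\,\mathbb P(|g|>\alpha/\sqrt\kappa)$. The overshoot of $|g|$ above a level $x$ is dominated by an exponential variable of rate $x$. So at $t=1$ the second term of $F$ is at most $2\kappa\omega^0(\alpha)/\alpha^2$. We now let $\kappa\to0$.

*The reference panel lasso.* At $\alpha=w$, the solution of $\xi^2+D^2/r=1$ tends to $w/\tau$, and $\omega\to r(1-1/c)$. By Proposition S.1(a), the limiting MSE tends to

$$\mathbb E\big(c\operatorname{soft}(B,\tau)-B\big)^2.\tag{S.8}$$

*The lasso.* Define $\alpha'$ by $\omega^0(\alpha')=2$. Then $\alpha'\to w$ and $F(1,0,\alpha')\to0$, so $\alpha'$ has an L-state with $\omega>1$. By (S.3), uniformly over L-states with $\alpha\ge\alpha'$,

$$1\ge\sigma^2\xi^2+\mathbb E\min(\xi^2B^2,w^2)-o(1).$$

Thus $\xi\le\xi_w+o(1)$, where $\xi_w\ge1$ solves $\sigma^2\xi_w^2+\mathbb E\min(\xi_w^2B^2,w^2)=1$. For fixed $\kappa$, estimates with at most $\varepsilon n$ nonzero coefficients have MSE at least $h^2-o(1)$ as $\varepsilon\to0$. By Proposition S.1(b), the MSE along the entire lasso path is therefore, up to an arbitrarily small error, at least

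$$\xi_w^{-2}-\sigma^2=\mathbb E\min(B^2,w^2/\xi_w^2).\tag{S.9}$$

For (a), take $B=\pm h$ and $c=h/(h-\tau)$, so that (S.8) vanishes. As $\tau\uparrow h$, we have $w\to h$ and $\xi_w\to1$, so (S.9) tends to $h^2$.

For (b), take $B=hg$ and $\tau=h/2$. As $h\to0$, the bound (S.9) divided by $h^2$ tends to $\mathbb E\min(g^2,1/4)$. The quantity (S.8) divided by $h^2$ has this same value at $c=1$. Its derivative there is $-\mathbb E|\operatorname{soft}(g,1/2)|<0$. Choose $c$ slightly above one, then $h$ small, and then $\kappa$ small. ∎

## S.4 Proofs for Section 4

### S.4.1 Comparing the two kinds of states

Su et al. (2024) compare the two estimators at a common $\alpha$. In general, the L-state at that $\alpha$ may have $\omega>1$, and it then describes no point of the lasso path. We stop before this happens and compare states at different values of $\alpha$.

**Lemma S.3.** *Let $r<r_-(a,a')$ and $d>0$. There is $\iota>0$, depending only on $(h,r,a,a',d)$, with the following property. Suppose that an instance has a W-state at a ratio within $\iota$ of $r$, with $D\ge d$ and $\rho\ge a'-\iota$. Then it has an L-state with $\omega\le1-\iota$, $D\ge\iota$ and $\rho\ge a+\iota$.*

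*Proof.* Suppose that there are counterexamples along a sequence $\iota\to0$. Give the W-state the subscript $1$.

*Step 1: choosing an L-state.* Follow the L-states downward from $\alpha=\infty$, where $\omega\to0$. As long as $\omega\le1-\iota$, (S.3) gives $\xi^2\ge\iota$, so the curve of L-states continues. Stop when $\omega=1-\iota$ or $\alpha=\alpha_1$, whichever comes first. Give this state the subscript $0$. Put $x=\alpha_1/\alpha_0\in[0,1]$, with $x=1$ if both vanish, and

$$\chi=\xi_0-M_0\ge0,\qquad\Delta=\xi_1-x\chi,\qquad S_i=\sqrt{1-\rho_i^2}.$$

*Step 2: two inequalities.* Let $P_i=Z+\xi_ie-\eta_i$. By (S.1),

$$\langle\eta_1,P_1-xP_0\rangle\ge0\ge\langle\eta_0,P_1-xP_0\rangle,$$

where

$$P_1-xP_0=(1-x)Z+(\Delta-xD_0\rho_0)e-\eta_1+x\eta_0 .$$

In the Hilbert space of square-integrable random vectors, $\eta_i$ makes the angle $\phi_i=\arccos(\rho_i/h)$ with $e$. Hence $\mathbb E\langle\eta_0,\eta_1\rangle\le D_0D_1Q$, where $Q=\cos(\phi_0-\phi_1)$.

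Take expectations and pass to a subsequence along which all these bounded scalars converge. In the limit,

$$(1-x)r+\Delta D_1\rho_1+xD_0D_1(Q-\rho_0\rho_1)\ge D_1^2,\tag{S.10}$$

$$(1-x)+\Delta D_0\rho_0+xD_0^2S_0^2\le D_0D_1Q.\tag{S.11}$$

The state equations become $D_0^2S_0^2=1-\chi^2$ and $D_1^2=r(1-\xi_1^2)\ge d^2$. Consequently,

$$1-\chi\xi_1>0,\qquad1-\chi\xi_1\ge\sqrt{(1-\chi^2)(1-\xi_1^2)}=D_0D_1S_0/\sqrt r.\tag{S.12}$$

We also have $\rho_1\ge a'$. Because the instances are counterexamples, either $D_0=0$ or $\rho_0\le a$.

*Step 3: the case $\Delta\ge0$.* By (S.11),

$$D_0D_1Q\ge1-x\chi^2\ge1-\chi\xi_1 .$$

So $D_0>0$, and (S.12) gives $rQ^2\ge S_0^2$. Since $\rho_0\le a$ and $\rho_1\ge a'$, we have $Q\le q$ and $S_0^2\ge1-a^2$. Thus $r\ge r_-(a,a')$, a contradiction.

*Step 4: the case $\Delta<0$.* Now $x>0$ and $\xi_1<x\chi\le\chi$. The Cauchy–Schwarz inequality for the form $I-ee^T$ gives $Q-\rho_0\rho_1\le S_0S_1$. By (S.10),

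$$0<rx(1-\chi\xi_1)\le r(x-\xi_1^2)\le xD_0D_1S_0S_1 .$$

Hence $D_0>0$, so $\rho_0<\rho_1$. By (S.12), $r\le S_1^2<S_0^2$. It follows that

$$D_1^2>r(1-\chi^2)=rD_0^2S_0^2>r^2D_0^2 .$$

Divide (S.10) by $D_1$ and (S.11) by $D_0$, use $Q\le1$, and subtract. This gives

$$(1-x)\Big(\frac r{D_1}-\frac1{D_0}\Big)\ge(\Delta-xD_0\rho_0)(\rho_0-\rho_1)>0,$$

which contradicts $D_1>rD_0$. ∎

### S.4.2 Proof of Theorem 2

Dividing $s$ and $\lambda$ by $\|y\|/\sqrt n$ divides the reference panel-based minimizers by the same factor, which tends to one. By (S.5), after decreasing $\delta$, we may therefore assume the hypothesis of Lemma S.2.

**Step 1: a regular minimizer is close to a W-state.** Fix $0<\varepsilon<\delta^3/8$. For $0\le j\le1+1/(\delta\varepsilon)$, put

$$\theta_j=j\varepsilon,\qquad\Lambda_j=\min\{\lambda\ge0:G_\lambda(\theta_j)\ge-2\varepsilon\}.$$

The minimum exists because $G_\lambda(\theta)$ is continuous and nondecreasing in $\lambda$, with limit $\theta$. W.h.p., Lemma S.2 holds with error at most $\varepsilon/2$ at all pairs $(\theta_i,\Lambda_j)$. We work on this event and use repeatedly that $G_\lambda'\le1$.

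Let $\hat b$ be a $\delta$-regular minimizer at any $\lambda>0$, and choose $j$ with $\theta_j\le\hat\theta<\theta_{j+1}$. We claim that $\Lambda:=\min_{i\le j}\Lambda_i\le\lambda$. Otherwise $G_\Lambda(\theta_i)\le-2\varepsilon$ for all $i\le j$, so $G_\Lambda\le-\varepsilon$ on $[0,\theta_{j+1}]$. Lemma S.2(b) then contradicts $\psi_{\theta_{j+1},\Lambda}\ge\psi_{\hat\theta,\lambda}\ge0$.

Let $i$ be the least index with $\Lambda_i\le\lambda$, and put $\theta=\theta_{\max(i-1,0)}$. Then $G_{\Lambda_i}(\theta)\ge-3\varepsilon$. By (S.6) and regularity,

$$\psi_{\theta,\Lambda_i}(\hat b/\|\hat b\|)\le-(\hat\theta-\theta)\delta^2 .$$

With $H=H_{\Lambda_i}(\theta)$, Lemma S.2(a) gives

$$(\hat\theta-\theta)\delta^2+\tfrac12H\,(A(\hat b)-\rho)^2\le4\varepsilon.\tag{S.13}$$

In particular, $\theta\ge\delta/2$ and $i\ge1$. Since $\Lambda_{i-1}>\Lambda_i$,

$$G_{\Lambda_i}(\theta)<-2\varepsilon\le G_{\Lambda_i}(\theta+\varepsilon).$$

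Thus $\theta<H\le\theta+3\varepsilon$, and concavity gives $G'_{\Lambda_i}(\theta)>0$.

Put $r'=r_nH^2/\theta^2$. The pair associated with $(\theta,\Lambda_i)$ satisfies $\xi^2+D^2/r'=1$. By (S.7), it also satisfies $\omega<r_nH/\theta\le r'$. It is therefore a W-state at ratio $r'$, and

$$
r_n\le r'\le r_n(1+6\varepsilon/\delta)^2,\qquad
D\ge(4/\delta^2+1/r_n)^{-1/2},\qquad
|A(\hat b)-\rho|\le4\sqrt{\varepsilon/\delta},
$$

where the last bound follows from (S.13).

**Step 2: transfer to the individual-level path.** Apply Lemma S.3 with $d=\frac12(4/\delta^2+1/r)^{-1/2}$, and take $\varepsilon$ small in terms of the resulting $\iota$. On the event of Step 1, $A^*_{\rm LW}(\delta)\ge a'$ implies that the instance has an L-state with $\omega\le1-\iota$, $D\ge\iota$ and $\rho\ge a+\iota$. This is a deterministic property, so it suffices to consider the subsequence of instances that have it.

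At this state $\xi^2\ge\iota$, by (S.3). By Lemma S.1, w.h.p. every minimizer $\tilde b$ of $J_\alpha$ has $A(\tilde b)\ge a+\iota/2$. Put $\lambda'=\alpha\|y-X\tilde b\|/\sqrt n$.

- If $\lambda'>0$, then $\tilde b$ is an individual-level minimizer at $\lambda'$.
- If $\lambda'=0$, then $\tilde b$ is a least squares solution. Any limit point of the individual-level path as $\lambda\downarrow0$ is a least squares solution of minimal $N$, so it also minimizes $J_\alpha$.

In both cases $A^*_{\rm L}>a$. ∎

### S.4.3 Proof of Theorem 3

**Step 1: the instance.** Put

$$c_0=a,\qquad c_1=\sqrt{h^2-a^2},\qquad S^2=1-a^2,\qquad\bar q=\sqrt{1-q^2}.$$

Then $qc_0+\bar qc_1=a'$, and

$$B:=S^2\bar q^2+q\bar q\,ac_1=1-a^2-q^2+qaa'>0 .$$

Let $u=S\sqrt B$ and $v=\{ac_1+(S^2+u)\bar q/q\}/u$. For a small $d>0$, define

$$
\xi_*=ad+\sqrt{1-S^2d^2},\qquad w_0=1/d,\qquad w_1=v/d,
$$

$$
\nu_0=w_0+\xi_*c_0-d,\qquad\nu_1=w_1+\xi_*c_1+d^2 .
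$$

Let $m$ be a large integer, and put $\kappa=(\log m)^{-1/2}$ and $\varepsilon_i=w_i^2/(2\kappa\nu_i^2\log m)$. For $i=0,1$, the matrix $\Sigma$ has $k_i=\lfloor\kappa\nu_i^2n\rfloor$ diagonal blocks equal to

$$\Sigma_i=(1-\varepsilon_i)\mathbf 1\mathbf 1^T+\varepsilon_iI_m .$$

The first variant in each block of type $i$ has effect $\pm c_i/\sqrt{k_i}$, with arbitrary signs. All other effects are zero. Take $N(\beta)=\|\beta\|_1/\sqrt{\kappa n}$. We will fix $d$, then fix $m$, and then let $n\to\infty$.

**Step 2: the limiting function.** By (S.1), as $n\to\infty$ the function $F$ tends to

$$
F_m=2\sum_{i=0,1}\mathbb E\max_{\beta\in\mathbb R^m}\Big\{\beta^TU_i-\tfrac12\beta^T\Sigma_i\beta-\alpha\nu_i\|\beta\|_1\Big\}.
$$

Here, for independent standard Gaussians $g_0,\dots,g_m$,

$$
(U_i)_j=V_i+\frac{tw_ig_j}{\sqrt{2\log m}}+\xi c_i\varepsilon_i1_{\{j=1\}},\qquad
V_i=\xi c_i(1-\varepsilon_i)+t\nu_i\sqrt{\kappa(1-\varepsilon_i)}\,g_0 .
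$$

Proposition S.1 applies for each large $m$. We claim that, on the open set where $t,\xi>0$ and $\alpha\nu_i>tw_i$ for both $i$,

$$F_m\to F_\infty=x_0^2+x_1^2,\qquad x_i=(\xi c_i+tw_i-\alpha\nu_i)_+.\tag{S.14}$$

For the lower bound, restrict $\beta$ to the coordinate with the largest $g_j$, and use $\max_jg_j/\sqrt{2\log m}\to1$. For the upper bound, take $w'\in(tw_i,\alpha\nu_i)$. We have $\beta^T\Sigma_i\beta=(1-\varepsilon_i)(\mathbf 1^T\beta)^2+\varepsilon_i\|\beta\|^2$ and $|\mathbf 1^T\beta|\le\|\beta\|_1$. So for large $m$, twice the maximum is at most

$$
\frac{(|V_i|+\xi c_i\varepsilon_i+w'-\alpha\nu_i)_+^2}{1-\varepsilon_i}
+\frac1{\varepsilon_i}\sum_{j=1}^m\Big(\frac{tw_i|g_j|}{\sqrt{2\log m}}-w'\Big)_+^2 .
$$

The second term has mean $O(\varepsilon_i^{-1}m^{1-(w'/tw_i)^2})\to0$, and $V_i\to\xi c_i$ in $L^2$. Letting $w'\downarrow tw_i$ proves (S.14).

By convexity, the gradients converge locally uniformly. For $F_\infty$ at $t=1$,

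$$
M=\sum_ic_ix_i,\qquad\omega=\sum_iw_ix_i,\qquad\Gamma=\sigma^2\xi^2+\sum_i\min(\xi c_i,\alpha\nu_i-w_i)^2.\tag{S.15}
$$

**Step 3: the reference panel lasso.** Take $\alpha=1-ud^2$. Then $\alpha\nu_i-w_i=c_i+O(d)>0$. For $\xi\le1$ we have $x_i=O(d)$, so the solution of $\xi^2+F_\infty/r=1$ is $\xi=1-O(d^2)$. Since $\xi_*=1+ad+O(d^2)$, as $d\to0$,

$$\frac{x_0}d\to S^2+u,\qquad\frac{x_1}d\to uv-ac_1=(S^2+u)\frac{\bar q}q .$$

Therefore $\rho\to qc_0+\bar qc_1=a'$, and

$$
\omega\to(S^2+u)\Big(1+\frac{v\bar q}q\Big)=\frac{(S^2+u)(u+B)}{uq^2}=\frac{(S+\sqrt B)^2}{q^2}=r_+(a,a')<r .
$$

Fix $d$ so small that $\omega<r$ and $\rho>a'-\varepsilon$. For all large $m$, the function $F_m$ then has a W-state with these two properties. Proposition S.1(a) gives a fixed $\lambda$ and a $\delta>0$ for which the minimizer is w.h.p. $\delta$-regular, with accuracy at least $a'-\varepsilon$.

**Step 4: the lasso.** For $F_\infty$, the pair $(\xi_*,1)$ is an L-state with

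$$x_0=d,\qquad\omega=1,\qquad\xi_*c_1+w_1-\nu_1=-d^2 .$$

Take $\alpha'$ slightly below one. By (S.15), its L-state has slightly larger $\xi$ and $x_0$, so $\omega>1$. We can also choose $\xi'$ slightly above this $\xi$ such that $\xi'c_1+w_1<\alpha'\nu_1$. By (S.15), $\Gamma(\xi',\alpha)>1$ for all $\alpha\ge\alpha'$.

Choose $\bar\alpha>\alpha'$ with $c_1/\sigma+w_1<\bar\alpha\nu_1$. For large $m$, locally uniform convergence shows that $F_m$ has an L-state at $\alpha'$ with $\omega>1$. It also shows that the L-states of $F_m$ on $[\alpha',\bar\alpha]$ have $\xi<\xi'$. Every L-state has $\xi\le1/\sigma$. Hence, for some $c>0$ independent of $m$, all L-states of $F_m$ with $\alpha\ge\alpha'$ satisfy

$$\xi c_1+w_1\le\alpha\nu_1-c .$$

The vector $\eta$ vanishes on a block of type 1 unless $\|U_1\|_\infty>\alpha\nu_1$. Uniformly over these states, that event has probability at most some $\pi_m\to0$. The Cauchy–Schwarz inequality on the nonzero blocks gives

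$$\rho^2\le c_0^2+\pi_mc_1^2 .$$

Fix $m$ so large that $\rho\le a+\varepsilon/2$. An estimate with at most $\varepsilon'n$ nonzero coefficients meets at most $\varepsilon'n$ blocks. Its $A^2$ is thus at most $\varepsilon'n\max_i(c_i^2/k_i)$, which is below $a^2$ for small $\varepsilon'$. Proposition S.1(b) now gives $A^*_{\rm L}\le a+\varepsilon$ w.h.p. ∎

### S.4.4 Proof of Corollary 1

If $r\le1-h^2$, then $r<1-a^2\le r_-(a,a')$ whenever $a<a'\le h$. Apply Theorem 2 to consecutive points of a finite grid in $[0,h]$, and let the mesh tend to zero.

If $r>1-h^2$, choose $a\in(0,h)$ with $1-a^2<r$. Then choose $a'>a$ with $r_+(a,a')<r$, and apply Theorem 3 with $\varepsilon=(a'-a)/3$. ∎

### S.4.5 Proof of Proposition 1

We use the original coordinates. Put $\gamma=n/\|y\|^2$ and $C=X^T(I-yy^T/\|y\|^2)X/n$. Then

$$X^TX/n=C+\gamma ss^T .$$

Conditioning on $y$ shows that $nC$ is independent of $(y,s)$. It is Wishart with $n-1$ degrees of freedom and scale matrix $\Sigma-\Sigma\beta_0\beta_0^T\Sigma$. So $C$ can serve as the panel covariance, up to a constant factor that only rescales the minimizers.

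A nonzero individual-level minimizer $\hat\beta$ satisfies

$$0\in C\hat\beta-cs+\lambda\partial N(\hat\beta),\qquad c=1-\gamma s^T\hat\beta .$$

Taking the inner product with $\hat\beta$ gives $c\,s^T\hat\beta>0$, which forces $c>0$. Hence $\hat\beta/c$ solves the panel problem at $\lambda/c$.

Conversely, a nonzero panel minimizer $\tilde\beta$ at $\lambda$ has $s^T\tilde\beta>0$. With $c=(1+\gamma s^T\tilde\beta)^{-1}$, the vector $c\tilde\beta$ is an individual-level minimizer at $c\lambda$. The two sets of directions coincide under this coupling. ∎

## S.5 Proofs for Section 5

### S.5.1 Proof of Proposition 2

If $r\le1$, every $\zeta$ allowed in the second line of (1) is allowed in the first. There it has a smaller value of $v$, and hence at least as large an $R^2$.

If $r>1$, choose $1<c<c'<r$. Take $p=\lfloor c'n\rfloor$ independent features. Let $\lfloor cn\rfloor$ of them have variance one and no effect. Let the others have variance $\varepsilon$ and carry all the signal.

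For ridge, $\omega_1<1$ forces $\zeta>c-1$. Moreover, $\mu_1\le h^2\varepsilon/\zeta$, $\omega_2\ge c/(1+\zeta)^2$ and $v\ge\sigma^2$. Its $R^2$ is therefore at most

$$\frac{h^4c\,\varepsilon^2}{\sigma^2(c-1)^2}.$$

For the reference panel-based estimator, every $\zeta>0$ is allowed. As $\zeta\to0$, its $R^2$ tends to

$$\frac{h^4}{h^2+c'(r+h^2)/(r-c')}>0,$$

which does not depend on $\varepsilon$. Taking $\varepsilon$ small completes the proof. ∎
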